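# The sample complexity of learning from pooled labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple-instance learning, group testing and learning from label proportions, instances come in bags of size $k$. Each bag carries one label, a function $\psi$ of its number of positives. For every such $\psi$, we determine up to constant factors how many bags are needed to learn an instance classifier of VC dimension $d$ to error $\varepsilon$. The answer is $\Theta(d\log(1/\varepsilon)/H)$, where $H$ is the entropy of a bag's label given a count that overlooks an $\varepsilon$-fraction of the instances. The result is for realizable learning at constant confidence, and holds whenever the bag size, the class balance and the sensitivity of $\psi$ are polynomially related to $\varepsilon$. A vote of five consistent classifiers attains the bound for every $\psi$. For $k\le\varepsilon^{-0.99}$, a bag is worth as many labelled examples as the total influence of $\psi$.

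## 1 Introduction

How many pooled measurements does it take to learn the label of an individual instance? When instances are labelled one at a time, a class of VC dimension $d$ needs $\Theta(d/\varepsilon)$ examples [1, 2]. Many measurements, however, describe a whole bag. They may report whether it contains a positive [3, 4, 5], whether its number of positives lies in some range [6], or that number itself [7, 8].

To our knowledge, matching upper and lower bounds for VC classes are not known for any of these observation models. The general theory of multiple-instance learning controls the error in predicting the labels of bags [9]. For label proportions, Li et al. [8] bound the error on instances with $O(d\log k\log(1/\varepsilon)/\varepsilon)$ bags, and ask for the optimal dependence on $k$. For general aggregation rules, consistency and sufficient conditions for learning have been studied [10, 11].

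We treat all rules on unordered bags at once. In the worst case, specifying a classifier to accuracy $\varepsilon$ takes about $d\log(1/\varepsilon)$ bits. A bag supplies about $H$ bits to a learner that already knows most instance labels. We prove that the ratio of these two quantities is the sample complexity. Necessity follows from Fano's inequality. The main work is to show that this many bags suffice for every class, distribution and rule, with no extra logarithm.

The formula has several concrete consequences. Counts, and even parities, need no more instances than full supervision, up to constants, until $k$ approaches $1/\varepsilon$. Beyond that size, majority labels need $\Theta(d\log(1/\varepsilon)/\sqrt\varepsilon)$ bags whatever the value of $k$.

## 2 Sample complexity theory for pooled labels

We first define the task and the quantities that govern it, and then state the main result.

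### 2.1 Problem definition

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$, and satisfy the usual measurability conditions. A distribution $P$ and a target $f\in\mathcal F$ are unknown. The *prevalence* is $p=P(f=1)$, and we write $p_1=p$ and $p_0=1-p$.

A bag consists of $k$ independent instances from $P$. The learner sees these instances and the label
$$Z=\psi(K),\qquad K=\sum_{i=1}^k f(x_i),$$
where $\psi$ is any known function on $\{0,\dots,k\}$. Bags are independent.

Write $\mathrm{err}(h)=P(h\ne f)$. Some rules, such as parity with even $k$, cannot distinguish $f$ from $1-f$. We therefore use
$$\mathrm{err}_\pm(h)=\min\{\mathrm{err}(h),\mathrm{err}(1-h)\}.$$
Let $m(\mathcal F)$ be the least number of bags from which some learner achieves $\mathrm{err}_\pm\le\varepsilon$ with probability $9/10$, for every $(P,f)$ of prevalence $p$. Let $m_d$ be the supremum of $m(\mathcal F)$ over classes of VC dimension at most $d$. Logarithms are natural, and $L=\log(1/\varepsilon)$.

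### 2.2 Key ingredients of the bound

*Ingredient 1: The information in a label.* We measure what a label tells an observer whose count is nearly right.

**Definition 1 (Label entropy).** Fix $j\in\{0,1\}$ and $\eta\le p_j$. Hide each instance of class $j$ independently with probability $\eta/p_j$. Let $V$ and $G$ be the numbers of hidden and unhidden instances of class $j$. With $\mathrm{Ent}$ denoting Shannon entropy, set
$$H_j(\eta)=\mathrm{Ent}(Z\mid G),\qquad H=\min\{H_0(\varepsilon),H_1(\varepsilon)\}.$$

Constant factors in $\varepsilon$ change $H$ only by constant factors:

**Property 1.** *$H_j$ is nondecreasing, and $H_j(2\eta)\le2H_j(\eta)$ whenever $2\eta\le p_j$.*

*Ingredient 2: Influence.* Call $i\in\{0,\dots,k-1\}$ *pivotal* if $\psi(i)\ne\psi(i+1)$. The total influence of $\psi$ is
$$I=\sum_{i\text{ pivotal}}I_i,\qquad I_i=k\binom{k-1}{i}p^i(1-p)^{k-1-i}.$$
It is the expected number of instances whose relabelling would change the label of the bag.

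**Definition 2 (Regularity).** For a constant $A>1$, the parameters are *$A$-regular* if
$$k\le\varepsilon^{-A},\qquad I\ge\varepsilon^{A},\qquad \kappa:=\frac{\varepsilon}{p(1-p)}\le\varepsilon^{1/A}.$$

From now on, the parameters are $A$-regular and $\varepsilon$ is below a threshold that depends only on $A$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $A$.

*Ingredient 3: Voting.* The learner splits its bags into five groups. For each group it takes any member of $\mathcal F$ that reproduces all the labels. It complements some of these five classifiers so that they agree on one fresh instance, and returns their majority vote.

### 2.3 The counting bound is attained for every rule

**Theorem 1.** *For every rule $\psi$ and every $d\ge1$,*
$$m_d\asymp\frac{d\log(1/\varepsilon)}{H}.$$
*The voting learner attains the upper bound. If $\psi$ is real-valued and nondecreasing, the same bounds hold with $\mathrm{err}$ in place of $\mathrm{err}_\pm$.*

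The proof is in Appendices B–D. For $k=1$ we have $H\asymp\varepsilon\log(1/\varepsilon)$, so the theorem recovers the optimal supervised rate $d/\varepsilon$.

The upper bound treats consistency as a guessing problem. If $h$ misses positives of mass at least $\varepsilon$, its predictions can be generated from the unhidden instances of Definition 1. A consistent $h$ therefore guesses a string of labels that has conditional entropy at least $H$ per bag. The difficulty is that the surprise of that string depends on $h$, and concentrates too weakly for a union bound. For large bags we replace it by a weight that depends only on the true counts. For small bags we show that a consistent classifier makes few mistakes on pivotal instances, and voting then removes the last logarithm.

**Practical implications.** The learner needs no knowledge of $p$, $d$ or $\varepsilon$. Two pooling schemes can be compared, up to constants, by computing $H$, which is a finite sum involving binomial probabilities.

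## 3 How many labelled examples is a bag worth?

When $k\varepsilon\le1$, an accurate classifier makes few mistakes per bag, and Theorem 1 takes a simpler form.

### 3.1 Dissecting the label entropy

A hidden instance changes the label with probability about $I\varepsilon$. Such a change carries about $\log(e/k\varepsilon)$ units of information.

**Property 2.** *If $k\varepsilon\le1$, then $H\asymp I\varepsilon\log(e/k\varepsilon)$.*

### 3.2 Influence sets the exchange rate

**Theorem 2.** *If $k\varepsilon\le1$, then*
$$m_d\asymp\frac{d}{I\varepsilon}\cdot\frac{\log(1/\varepsilon)}{\log(e/k\varepsilon)}.$$
*If moreover $k\le\varepsilon^{-1+1/A}$, then every class of VC dimension exactly $d\ge4$ has $m(\mathcal F)\asymp d/(I\varepsilon)$.*

The first statement combines Theorem 1 and Property 2. The lower bound for individual classes is in Appendix D.2.

**Practical implications.** Well below $k=1/\varepsilon$, the rule matters only through its influence. For example, the last bit of a count is then as useful as the whole count, up to constants.

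## 4 Worked examples

The table lists $m_d$ up to constants, for regular parameters.

| Rule | $I$ | $k\varepsilon\le1$ | $k\varepsilon\ge1$ |
|---|---|---|---|
| Count | $k$ | $\dfrac{dL}{k\varepsilon\log(e/k\varepsilon)}$ | $\dfrac{dL}{\log(ek\varepsilon)}$ |
| Parity | $k$ | $\dfrac{dL}{k\varepsilon\log(e/k\varepsilon)}$ | $dL$ |
| Majority, $p=1/2$ | $\asymp\sqrt k$ | $\dfrac{dL}{\sqrt k\,\varepsilon\log(e/k\varepsilon)}$ | $\dfrac{dL}{\sqrt\varepsilon}$ |
| OR | $k(1-p)^{k-1}$ | $\dfrac{d}{k\varepsilon(1-p)^{k-1}}$ | not regular |

The third column is Theorem 2. For OR, regularity forces $kp=O(L)$, so $k\varepsilon=O(\kappa L)$ and the logarithms cancel.

For the last column, Properties 1 and 2 let us assume that $\sigma=\sqrt{k\varepsilon}$ is large. Given $G$, the hidden count is binomial, typically with standard deviation $\asymp\sigma$. Its entropy is then $\asymp\log\sigma$, and the entropy of its parity is $\asymp1$.

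For majority, suppose that the conditional mean of $K$ is at distance $x\sigma$ from the threshold. The conditional entropy of the label is at most $Ce^{-cx}$, and at least $c$ if $x\le1$. The point probabilities of $G$ are at most $C/\sqrt k$, and at least $c/\sqrt k$ where $x\le1$. Hence $H\asymp\sigma/\sqrt k=\sqrt\varepsilon$.

## 5 Related work

**Multiple-instance learning.** The model originates in drug activity prediction [3]. Long and Tan [4] and Blum and Kalai [5] gave efficient algorithms for OR labels on independent instances. Sabato and Tishby [9] showed that bag classifiers have VC dimension $O(d\log k)$ for any Boolean rule. Their result allows dependent instances and concerns the error on bags.

**Label proportions and other aggregates.** The closest work is that of Li et al. [8], whose upper bound applies for $\varepsilon<1/(4k)$. The first row of our table improves it by a factor of at least $k$, and answers their question on the bag size in the realizable, regular case. Nearly optimal rates for noisy labels under square and other losses appear in [12, 13]. The works [10, 11] treat more general aggregates, including multiclass ones.

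**Group testing.** Entropy bounds, and achievability proofs based on information density, are standard for recovering a sparse set [14, 15]. General test functions [16] and approximate recovery in a PAC framework [17] have also been studied. Our worst-case lower bound is a construction of this kind. Our upper bound extends the information-density method to arbitrary VC classes under unknown distributions.

**Optimal PAC learning.** Voting to remove the logarithm is due to Simon [1] and Hanneke [2]. Our analysis of the vote through level sets of the pointwise error follows Aden-Ali et al. [18]. The large ghost sample in Lemma 1 is a classical device [19].

## 6 Limitations

We assume realizable binary labels and independent instances, and we do not bound running time. The confidence is fixed, and its optimal dependence remains open. Regularity excludes superpolynomial bags, almost constant labels, and errors comparable to the prevalence. The proof also uses that $\psi$ depends only on the count, so it does not cover rules on ordered bags.

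**Broader impact.** Aggregation is sometimes used to protect individual labels. Our bounds show that it can offer little protection when those labels are determined by visible features.

## 7 Conclusion

In the regular regime, a single conditional entropy determines the sample complexity of learning from pooled labels. One voting rule is optimal for all aggregation rules and bag sizes in that regime.

## References

[1] H. U. Simon. An almost optimal PAC algorithm. COLT, 2015.

[2] S. Hanneke. The optimal sample complexity of PAC learning. JMLR, 2016.

[3] T. Dietterich, R. Lathrop, T. Lozano-Pérez. Solving the multiple instance problem with axis-parallel rectangles. Artificial Intelligence, 1997.

[4] P. Long, L. Tan. PAC learning axis-aligned rectangles with respect to product distributions from multiple-instance examples. Machine Learning, 1998.

[5] A. Blum, A. Kalai. A note on learning from multiple-instance examples. Machine Learning, 1998.

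[6] N. Weidmann, E. Frank, B. Pfahringer. A two-level learning method for generalized multi-instance problems. ECML, 2003.

[7] F. Yu, K. Choromanski, S. Kumar, T. Jebara, S.-F. Chang. On learning from label proportions. arXiv:1402.5902.

[8] G. Li, L. Chen, A. Javanmard, V. Mirrokni. Optimistic rates for learning from label proportions. COLT, 2024.

[9] S. Sabato, N. Tishby. Multi-instance learning with any hypothesis class. JMLR, 2012.

[10] Y. Zhang, N. Charoenphakdee, Z. Wu, M. Sugiyama. Learning from aggregate observations. NeurIPS, 2020.

[11] K. Wang, E. Tsamoura, D. Roth. On learning latent models with multi-instance weak supervision. NeurIPS, 2023.

[12] R. Busa-Fekete, T. Dick, C. Gentile, H. Kaplan, T. Koren, U. Stemmer. Nearly optimal sample complexity for learning with label proportions. ICML, 2025.

[13] L. Applebaum, T. Dick, C. Gentile, H. Kaplan, T. Koren. Optimal learning from label proportions with general loss functions. arXiv:2509.15145.

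[14] J. Scarlett, V. Cevher. Phase transitions in group testing. SODA, 2016.

[15] M. Aldridge, O. Johnson, J. Scarlett. Group testing: an information theory perspective. Found. Trends Commun. Inf. Theory, 2019.

[16] X. Cheng, S. Jaggi, Q. Zhou. Generalized group testing. AISTATS, 2022.

[17] S. Bharadwaja H., C. R. Murthy. A probably approximately correct analysis of group testing algorithms. arXiv:2412.00466.

[18] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT, 2024.

[19] J. Shawe-Taylor, M. Anthony, N. Biggs. Bounding sample size with the Vapnik–Chervonenkis dimension. Discrete Appl. Math., 1993.

[20] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.

[21] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.

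[22] J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. J. Combin. Theory A, 1997.

## A Properties of the label entropy

### A.1 Tools and conventions

Besides the inequalities of Chernoff, Bernstein and Fano, we use three standard results.

- **(T1)** A class of VC dimension at most $d$ has at most $(en/d)^d$ patterns on $n\ge d$ points. For every $P$, it contains a $\xi$-net in $L_1(P)$ of size at most $e(d+1)(2e/\xi)^d$ [20].
- **(T2)** For $n$ independent draws from $Q$ and a fixed set $R$,
$$\mathbb E\sup_{h\in\mathcal F}\big|\#\{i:x_i\in R,\ h(x_i)=0\}-nQ(R\cap\{h=0\})\big|\le C\sqrt{dnQ(R)}.$$
This follows from symmetrization, Dudley's bound [21, §8.3] on the points that fall in $R$, and Jensen's inequality.
- **(T3)** A sum $S$ of independent Bernoulli variables with mean $\mu$ and variance $s^2$ satisfies $|\Pr(S=v)-s^{-1}\phi((v-\mu)/s)|\le C/s^2$ for all integers $v$. Here $\phi$ is the standard normal density. This is Platonov's local limit theorem; see [22].

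Complementing all classifiers and replacing $\psi(i)$ by $\psi(k-i)$ exchanges the two classes and preserves $I$ and $H$. We call this *symmetry*, and use it to give proofs only for $j=1$.

For $j=1$ we have $G=K-V$. Given $G$, the hidden count is $V\sim\mathrm{Bin}(k-G,r)$ with $r=\eta/(1-p+\eta)$. We also record that
$$(i+1)\Pr(K=i+1)=pI_i,\qquad(k-i)\Pr(K=i)=(1-p)I_i.\tag{1}$$

Call a count $K$ *central* if $|K-kp|\le\kappa^{-1/4}(1+\sqrt{kp(1-p)})$. By Bernstein's inequality, $K$ is non-central with probability at most $2e^{-c\kappa^{-1/4}}$, which is smaller than any fixed power of $\varepsilon$. Since $\varepsilon/p_j\le\kappa$ and $kp(1-p)=k\varepsilon/\kappa$, central counts satisfy
$$\Big|\frac{K\varepsilon}{p}-k\varepsilon\Big|,\ \Big|\frac{(k-K)\varepsilon}{1-p}-k\varepsilon\Big|\ \le\ \kappa^{1/4}(1+\sqrt{k\varepsilon}).\tag{2}$$

Let $\mathcal P$ be the set of pivotal $i$ for which both $i$ and $i+1$ are central. By (1) and regularity, $\sum_{i\in\mathcal P}I_i\ge I/2$.

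### A.2 The entropy is monotone and grows at most linearly

*Proof of Property 1.* Hiding more instances is a random processing of $G$, which gives monotonicity.

For the second claim, represent the instance labels as $\Gamma\vee\xi_1\vee\xi_2$, where all bits of these three vectors are independent. Bits of $\Gamma$ have mean $p-2\eta$. Bits of $\xi_1$ and $\xi_2$ have mean $s$, where $(1-p+2\eta)(1-s)^2=1-p$.

Then $\Gamma$ describes the unhidden positives at level $2\eta$. Each $\Gamma\vee\xi_i$ describes them at level $(1-p+2\eta)s(1-s)\le\eta$. Write $\mathrm{MI}$ for mutual information. Independence gives
$$\mathrm{MI}(Z;\xi_1\mid\Gamma)\le\mathrm{MI}(Z;\xi_1\mid\Gamma,\xi_2)=\mathrm{Ent}(Z\mid\Gamma,\xi_2).$$
Therefore
$$H_1(2\eta)=\mathrm{Ent}(Z\mid\Gamma)\le\mathrm{Ent}(Z\mid\Gamma,\xi_1)+\mathrm{Ent}(Z\mid\Gamma,\xi_2)\le2H_1(\eta).\qquad\square$$

### A.3 Pivotal counts make the label hard to guess

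At level $\eta$,
$$\Pr(G=i,V=1)=\eta I_i\Big(1-\frac\eta p\Big)^i,\qquad\frac{\Pr(G=i,V=1)}{\Pr(G=i,V=0)}=\frac{(k-i)\eta}{1-p}.\tag{3}$$
Let $\delta(\eta)=1-\mathbb E\max_z\Pr(Z=z\mid G)$ be the least error in guessing $Z$ from $G$. For pivotal $i$, any guess is wrong on one of the two events in (3). Hence
$$H_1(\eta)\ge\delta(\eta)\ge\frac\eta2\sum_i I_i,\tag{4}$$
where the sum is over pivotal $i$ with $i\eta/p\le1/2$ and $(k-i)\eta/(1-p)\le1$.

At $\eta=\varepsilon/k$, all pivotal counts qualify. Thus
$$\varepsilon^{2A+1}/2\le H\le\log(k+1)\le CL.\tag{5}$$

### A.4 For small bags, influence determines the entropy

Fix a small constant $c_0$, depending only on $A$. For $k\varepsilon\le c_0$, define
$$\lambda=k\varepsilon+2\kappa^{1/4},\qquad\ell=\log(1/\lambda).$$
Since $k\varepsilon\le\lambda\le3(k\varepsilon)^{1/(4A)}$, we have $\ell\asymp\log(1/k\varepsilon)$ and $\ell\le L$. We take $c_0$ small enough that $\ell\ge2$ and $4\ell\lambda\le e^{-\ell/2}$. By (2), central counts satisfy
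$$K\varepsilon/p\le\lambda,\qquad(k-K)\varepsilon/(1-p)\le\lambda.\tag{6}$$

*Proof of Property 2.* Decreasing $\varepsilon$ preserves regularity, so by Property 1 we may assume $k\varepsilon\le c_0$.

For the lower bound, let $G=i\in\mathcal P$ and $V=1$. The observed label then has conditional probability at most $\Pr(V\ge1\mid G=i)\le\lambda$. By (3), $H_1(\varepsilon)\ge I\varepsilon\ell/4$. The same holds for $H_0$ by symmetry.

For the upper bound, assume by symmetry that $p\le1/2$, so $\varepsilon\le r\le2\varepsilon$. Write $\pi(v\mid g)=\Pr(V=v\mid G=g)$. Given $g$, merge all values $v$ with $\psi(g+v)=\psi(g)$ into one. The label is a function of the merged variable. Using $(1-x)\log\frac1{1-x}\le x$ for the merged value,
$$H_1(\varepsilon)\le\sum_{g,v:\ \psi(g+v)\ne\psi(g)}\Pr(G=g,V=v)\log\frac e{\pi(v\mid g)}.$$

Since $\pi(v\mid g)\ge\frac12((k-g)\varepsilon/v)^v$, the logarithm is at most $Cv^2\log\frac1{(k-g)\varepsilon}$. This is at most $Ck^2L$, so terms with $g+v$ non-central contribute at most $I\varepsilon$.

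For the other terms, $\log\frac1{(k-g)\varepsilon}\le C\log\frac1{k\varepsilon}$. Indeed, if $k<\varepsilon^{-2/3}$ then $L\le3\log(1/k\varepsilon)$. Otherwise, centrality gives $k-g\ge k/4$.

Each such term has a pivotal $i$ with $g\le i<g+v$. The multinomial formula and (6) give
$$\Pr(G=g,V=v)\le\frac{\varepsilon I_i}{v!}\Big(\frac{i\varepsilon}p\Big)^{i-g}\Big(\frac{k\varepsilon}{1-p}\Big)^{g+v-1-i}\le\frac{\varepsilon I_i}{v!}.$$
For given $i$ and $v$, there are at most $v$ choices of $g$. Since $\sum_v v^3/v!<\infty$, the total is at most $CI\varepsilon\log(1/k\varepsilon)$. $\square$

## B From consistency to guessing

### B.1 A finite set of proxies

**Lemma 1.** *Draw $n\le de^{\Lambda}$ instances, where $\Lambda\ge1$. There is a set $\mathcal N\subseteq\mathcal F$ of size at most $e^{Cd\Lambda}$, independent of the sample, for which the following holds with probability at least $1-e^{-\Lambda}$. Every $h\in\mathcal F$ has an $h'\in\mathcal N$ with $P(h\ne h')\le e^{-\Lambda}$ that differs from it on fewer than $24d$ sample positions.*

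*Proof.* Let $n'=\lceil4de^{2\Lambda}\rceil$, and let $\mathcal N$ be a $(d/n')$-net from (T1). Extend the sample by independent draws to $n'$ points.

Suppose a set $\{h\ne h'\}$ of mass at most $d/n'$ contains at least $24d$ original points. By Markov's inequality, with probability at least $1/2$ it contains at most $24d$ new points. It then contains $u\ge24d$ points in all, at least half of them original.

For a fixed set of $u$ points, a random permutation of the extended sample gives this outcome with probability at most $2^u(n/n')^{u/2}\le e^{-\Lambda u/2}$. By (T1), there are at most $(en'/d)^{2d}\le e^{10d\Lambda}$ sets to consider. The failure probability is thus at most $2e^{-2d\Lambda}\le e^{-\Lambda}$. $\square$

We always use $m\le CdL/H$ bags per group. By (5), for small $\varepsilon$ we may apply the lemma with $n=mk$ and $\Lambda=(3A+2)L$.

For $h\in\mathcal N$, form a list of label vectors by changing fewer than $24d$ of its predictions in every possible way and applying $\psi$ to each bag. Say that $h$ *survives* if the observed vector $(Z_1,\dots,Z_m)$ is on its list. Both $|\mathcal N|$ and the list sizes are at most
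$$N=e^{CdL},$$
where $C$ does not depend on the constant in $m$.

For a classifier $h$, write $a=P(h=1\mid f=0)$ and $b=P(h=0\mid f=1)$. Complement each member of $\mathcal N$ that has $a+b>1$, keeping its list. Each list remains a function of that member's predictions. We obtain the following reduction.

> With probability at least $1-\varepsilon$, every consistent classifier, or its complement, is within $P$-distance $\varepsilon$ and within $24d$ sample positions of a surviving $h\in\mathcal N$ with $a+b\le1$.

### B.2 Lists rarely contain surprising labels

**Lemma 2.** *Let the pairs $(Z_t,U_t)$ be i.i.d., where $U_t$ includes the predictions of $h$ on bag $t$. Write $q(z\mid u)=\Pr(Z_t=z\mid U_t=u)$. Then*
$$\mathbb E\,\frac{\mathbf 1\{h\text{ survives}\}}{\prod_tq(Z_t\mid U_t)}\le N,\qquad\Pr(h\text{ survives})\le N\big(\mathbb E\max_zq(z\mid U_1)\big)^m.$$

*Proof.* Condition on all $U_t$, which fixes the list. Each vector on the list contributes at most $1$ to the first expression, and at most $\prod_t\max_zq(z\mid U_t)$ to the second. $\square$

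### B.3 Missed positives act as hidden instances

**Lemma 3.** *Suppose $a+b\le1$ and $0<\eta\le pb$, and put $\theta=\eta/p$. Hide a positive instance $x$ with probability $\theta(1-a)/b$ if $h(x)=0$, and with probability $\theta a/(1-b)$ if $h(x)=1$. Then $(K,V)$ has the law of Definition 1. Moreover, if $U$ records the predictions of $h$ and the positions of the unhidden positives, the law of $Z$ given $U$ is its law given $G$.*

*Proof.* Both probabilities are at most $1$, and the second case has probability zero if $b=1$. A positive instance is hidden and predicted $0$ with probability $\theta(1-a)$. It is hidden and predicted $1$ with probability $\theta a$.

So it is hidden with probability $\theta$, and $h$ is Bernoulli$(a)$ on hidden positives, exactly as on negatives. Given $U$, each of the $k-G$ remaining instances is therefore positive independently with probability $r$. $\square$

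## C The upper bound

Let $\hat h$ be whichever of a group's consistent classifier and its complement is closer to $f$. Additional bags do no harm, because the analysis can ignore them.

### C.1 The case of small bags

Assume $k\varepsilon\le c_0$, and take $m=\lceil C_1dL/(I\varepsilon\ell)\rceil$ with $C_1$ large. By Property 2, $m\le CdL/H$.

**Step 1: Survivors are fairly accurate.** Let $h\in\mathcal N$ have error at least $2\varepsilon\ell$. By symmetry, assume $pb\ge\eta:=\varepsilon\ell$. By (6), every $i\in\mathcal P$ qualifies in (4), so $\delta(\eta)\ge I\varepsilon\ell/4$. By Lemmas 2 and 3, the probability that any such $h$ survives is at most $N^2e^{-mI\varepsilon\ell/4}\le\varepsilon$.

**Step 2: Survivors miss few pivotal positives.** Let $\mathcal T=\{t:K_t-1\in\mathcal P\}$. Fix $h\in\mathcal N$ with error below $2\varepsilon\ell$, and let $M_t$ be its number of false negatives in bag $t$.

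First consider bags with $M_t=1$. Let $U_t$ record the predictions of $h$ and the true labels of the instances predicted positive. Given $U_t$, the other instances are positive independently with probability
$$P(f=1\mid h=0)\le\frac{2\varepsilon\ell}{1-p-2\varepsilon\ell}\le\frac{4\varepsilon\ell}{1-p}.$$
If $t\in\mathcal T$ and $M_t=1$, then $U_t$ shows $i=K_t-1$ positives, and $Z_t\ne\psi(i)$. At most $k-i$ instances remain, so (6) gives $q(Z_t\mid U_t)\le4\ell\lambda\le e^{-\ell/2}$. By Lemma 2,
$$\Pr\big(h\text{ survives and }\#\{t\in\mathcal T:M_t=1\}\ge u\big)\le Ne^{-u\ell/2}.$$

Next consider bags with $M_t\ge2$. Given $K_t$ with $t\in\mathcal T$, the variable $M_t$ is binomial with mean $\mu_t=K_tb\le2\ell\lambda\le e^{-\ell/2}$. Hence
$$\mathbb E\big[e^{\ell M_t\mathbf 1\{M_t\ge2\}/4}\mid K_t\big]\le1+\sum_{v\ge2}\frac{(\mu_te^{\ell/4})^v}{v!}\le1+\mu_t^2e^{\ell/2}\le1+\mu_t.$$
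By (1), $\mathbb E[\mu_t\mathbf 1\{t\in\mathcal T\}]\le pbI\le2I\varepsilon\ell$. Markov's inequality now gives
$$\Pr\Big(\sum_{t\in\mathcal T}M_t\mathbf 1\{M_t\ge2\}\ge u\Big)\le e^{2mI\varepsilon\ell-u\ell/4}.$$

Take $u=CdL/\ell$ and a union bound over $\mathcal N$, and apply the reduction of Appendix B.1. With probability at least $1-4\varepsilon$, we have $\mathrm{err}(\hat h)\le3\varepsilon\ell$, and $\hat h$ has at most $2u+24d\le CmI\varepsilon$ false negatives in the bags of $\mathcal T$.

**Step 3: The error in a fixed region is small.** Let $n_1=\sum_{t\in\mathcal T}K_t$. Its mean is at least $mpI/2$ by (1), and each bag contributes at most $\lambda p/\varepsilon$ by (6). Chernoff's inequality gives
$$\Pr(n_1<mpI/4)\le e^{-mI\varepsilon/(16\lambda)}\le\varepsilon.$$

Given all true instance labels, these $n_1$ positives are independent draws from $P(\cdot\mid f=1)$. Fix $R\subseteq\{f=1\}$, and apply (T2) to $\mathcal F$ and to the class of complements. Together with Step 2, this yields
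$$\mathbb E\,P(R\cap\{\hat h\ne f\})\le5\varepsilon+p\,\frac{CmI\varepsilon}{mpI/4}+C\sqrt{\frac{dP(R)}{mI}}\le C\big(\varepsilon+\sqrt{\varepsilon P(R)}\big).\tag{7}$$
The last step uses $mI\varepsilon\ge d$. By symmetry, (7) also holds for $R\subseteq\{f=0\}$, and hence for every $R$.

**Step 4: Voting.** Let $\beta(x)=\Pr(\hat h(x)\ne f(x))$. Applying (7) to $R=\{\beta>u\}$ gives $uP(R)\le C(\varepsilon+\sqrt{\varepsilon P(R)})$. Thus $P(\beta>u)\le C\varepsilon/u^2$ for $0<u\le1$. The majority of five independent copies of $\hat h$ therefore has expected error at most
$$10\,\mathbb E\beta(x)^3=30\int_0^1u^2P(\beta>u)\,du\le C\varepsilon.$$

### C.2 The case of large bags

Assume $k\varepsilon\ge C_0$ for a large constant $C_0$. Put $\sigma=\sqrt{k\varepsilon}$, $\theta=\varepsilon/p$ and $H_1=H_1(\varepsilon)$. By (2), central counts satisfy $|K\theta-\sigma^2|\le\sigma$. At level $\varepsilon$, define the surprise
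$$w(i,v)=-\log\Pr(Z=\psi(i)\mid G=i-v),\qquad W=w(K,V).$$
Then $W\ge0$ and $\mathbb EW=H_1$. We first show that hidden counts near their mean carry a constant share of this expectation.

**Lemma 4.** *There are absolute constants $B,c_1>0$ such that*
$$\mathbb E\big[W;\ K\text{ central},\ |V-\sigma^2|\le B\sigma\big]\ge c_1H_1.$$

*Proof.* Mark each positive as first, second or neither, with probabilities $\theta$, $\theta$ and $1-2\theta$. Let $V$ and $V'$ count the first and second marks, and put $G_0=K-V-V'$. Given $G=K-V$, the count $V'$ is independent of $K$. Hence $W=-\log\Pr(Z\mid G_0,V')$. Let $W_0=-\log\Pr(Z\mid G_0)$. By Property 1, $\mathbb EW_0\le2H_1$.

Let $\mathcal E$ be the event that $Z$ is not the most likely label given $G_0$, with ties broken in a fixed way. On $\mathcal E$ we have $W_0\ge\log2$, so $\Pr(\mathcal E)\le3H_1$. With $s=\Pr(\mathcal E\mid G_0,V')$,
$$\mathbb E[W;\mathcal E^c]=\mathbb E\Big[(1-s)\log\frac1{1-s}\Big],\qquad\mathbb E[W;\mathcal E]\ge\mathbb E\Big[s\log\frac1s\Big].$$
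For an absolute constant $C$,
$$(1-s)\log\frac1{1-s}\le\frac s6+Cs\log\frac1s\qquad(0\le s\le1).$$
This holds because the left side is at most $s$ and tends to $0$ as $s\to1$. Consequently $H_1\le H_1/2+(C+1)\mathbb E[W;\mathcal E]$. So $\mathbb E[W;\mathcal E]\ge4c_1H_1$ for an absolute $c_1>0$.

Let $\mathcal U=\{|V-V'|>B_1\sqrt{V+V'}\}$. Given $K$ and $G_0$, we have $V\sim\mathrm{Bin}(V+V',1/2)$. By Chebyshev's inequality, $\Pr(\mathcal U\mid Z,G_0)\le\gamma:=B_1^{-2}$. Bayes' rule gives $\mathbb E[e^W\mid Z,G_0]\le e^{W_0}$. For $\gamma\le1/e$, Jensen's inequality on $\mathcal U$ then gives
$$\mathbb E[W\mathbf 1_{\mathcal U}\mid Z,G_0]\le\gamma\big(W_0+\log(1/\gamma)\big).$$
Integrating over $\mathcal E$, we get $\mathbb E[W;\mathcal E\cap\mathcal U]\le(2\gamma+3\gamma\log(1/\gamma))H_1$. This is at most $c_1H_1$ for large $B_1$. Therefore
$$\mathbb E[W;\mathcal U^c]\ge3c_1H_1.\tag{8}$$

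Now fix a central $K$ and a value of $V$ with $|V-\sigma^2|>B\sigma$. Then $|V-K\theta|=x\sigma$ with $x\ge B-1$. Conditionally, $V'$ has mean $K\theta-(V-K\theta)\theta/(1-\theta)$ and variance at most $4\sigma^2$. It is within $x\sigma/2$ of its mean with probability at least $1-16/x^2$. In that case
$$|V-V'|\ge x\sigma/2,\qquad V+V'\le(4+2x)\sigma^2,$$
so $\mathcal U$ holds if $B$ is large. Choose $B$ so that also $16/(B-1)^2\le c_1$. These pairs $(K,V)$ then contribute at most $c_1H_1$ to (8).

Finally, $\mathbb Ee^W\le k+1$. By Jensen's inequality, an event of probability $\zeta$ contributes at most $\zeta\log((k+1)/\zeta)$ to $\mathbb EW$. By (5), non-central counts therefore contribute at most $c_1H_1$. $\square$

Call $v$ *typical* if $|v-\sigma^2|\le B\sigma$. For central $K$, define
$$\omega(K)=\mathbb E[W\mathbf 1\{V\text{ typical}\}\mid K],$$
and set $\omega(K)=0$ otherwise. This weight does not depend on any classifier, and $\mathbb E\omega(K)\ge c_1H$.

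For central $K$ and typical $v$, the law $\mathrm{Bin}(k-K+v,r)$ has a mean whose distance from $v$ is at most
$$|(k-K)\varepsilon/(1-p)-v|\le(B+1)\sigma.$$
Its variance lies in $[\sigma^2/2,2\sigma^2]$. By (T3), it gives $v$ probability at least $c/\sigma\ge\sigma^{-2}$. Thus $w(K,v)\le2\log\sigma$, and
$$0\le\omega(K)\le2\log\sigma\le AL.\tag{9}$$

**Lemma 5.** *Let $h$ satisfy $a+b\le1$ and $pb\ge300\varepsilon$, and let $M$ be its number of false negatives in a bag. Hide instances as in Lemma 3 with $\eta=\varepsilon$, and set $\Phi=\mathbb E[e^W\mid K,M]$. Then $\mathbb E[1/\Phi\mid K]\le e^{-c\omega(K)}$.*

*Proof.* Since $\Phi\ge1$, we may fix a central $K$. Write $\omega=\omega(K)$ and $\tau=\sqrt{1+\omega}$. We have $M\sim\mathrm{Bin}(K,b)$, and $3\tau\le\sqrt{Kb}$ by (9) when $C_0$ is large. By Chernoff's inequality, the event
$$|M-Kb|\le3\tau\sqrt{Kb}\tag{10}$$
fails with probability at most $2e^{-3\tau^2}\le e^{-\omega}/2$.

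Given $K$ and $M$, the count $V$ is a sum of independent Bernoulli variables with parameters at most $1/300$. Its mean is
$$\mu=K\theta+\frac\theta b\cdot\frac{1-a-b}{1-b}\,(M-Kb),$$
where the last term is zero if $b=1$. Under (10),
$$|\mu-K\theta|\le3\tau\sqrt{K\theta\cdot\theta/b}\le\tau\sigma/4,$$
and the variance of $V$ lies in $[\sigma^2/2,2\sigma^2]$.

For typical $v$, the Gaussian exponent in (T3) is thus at most $(B+1+\tau/4)^2\le2(B+1)^2+\tau^2/8$. So the Gaussian term is at least $ce^{-\omega/8}/\sigma$. By (9) this is at least $c\sigma^{-5/4}$, which exceeds twice the error term when $C_0$ is large. Also, $\Pr(V=v\mid K)\le C/\sigma$. Hence, for some absolute $c_2\in(0,1]$ and all typical $v$,
$$\Pr(V=v\mid K,M)\ge c_2e^{-\omega/8}\Pr(V=v\mid K).$$

Under (10), Jensen's inequality now gives
$$\Phi\ge1+c_2e^{-\omega/8}\,\mathbb E\big[e^{W\mathbf 1\{V\text{ typical}\}}-1\mid K\big]\ge1+c_2(e^{\omega/2}-1)\ge e^{c_2\omega/2}.$$
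Put $y=e^{-c_2\omega/2}$. Event (10) fails with probability at most $y/2$, so
$$\mathbb E[1/\Phi\mid K]\le y+\tfrac y2(1-y)\le\sqrt y.\qquad\square$$

Take $m=\lceil C_1dL/H\rceil$ with $C_1$ large, and put $T=c_1mH/2$. Let $\mathcal G$ be the event $\sum_t\omega(K_t)\ge T$. By (9) and Chernoff's inequality,
$$\Pr(\mathcal G^c)\le e^{-c_1mH/(8AL)}\le10^{-4}.$$
This event is the same for every classifier, so its failure probability is counted only once.

Fix $h\in\mathcal N$ with $pb\ge300\varepsilon$. Lemmas 2 and 3 give $\mathbb E[\mathbf 1\{h\text{ survives}\}\prod_te^{W_t}]\le N$. Survival does not depend on the hiding coins. Averaging over those coins gives $\mathbb E[\mathbf 1\{h\text{ survives}\}\prod_t\Phi_t]\le N$. By Cauchy–Schwarz and Lemma 5,
$$\Pr(h\text{ survives},\ \mathcal G)^2\le N\,\mathbb E\Big[\mathbf 1_{\mathcal G}\prod_t\Phi_t^{-1}\Big]\le Ne^{-cT}.$$
The union bound over $\mathcal N$ is $N^{3/2}e^{-cT/2}\le\varepsilon$.

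Symmetry handles $(1-p)a\ge300\varepsilon$. By the reduction of Appendix B.1, $\mathrm{err}(\hat h)\le601\varepsilon$ with probability at least $0.999$. The vote of five copies thus has error at most $C\varepsilon$ with probability at least $0.995$.

### C.3 Combining the two cases

In both cases, the vote of the five classifiers $\hat h$ has error at most $C\varepsilon$ with probability at least $0.99$. For small bags this follows from Step 4 and Markov's inequality.

With probability at least $0.99$, all five are correct on the fresh instance. The learner's output is then that vote or its complement. So $CdL/H$ bags give $\mathrm{err}_\pm\le C\varepsilon$ with probability at least $0.98$.

If $c_0<k\varepsilon<C_0$, apply the case of small bags at accuracy $c_0\varepsilon/C_0$. Finally, replace $\varepsilon$ by $\varepsilon/C$ throughout. These changes preserve regularity, and by Property 1 they change $L/H$ only by a constant factor. This proves the upper bound of Theorem 1 for $\mathrm{err}_\pm$.

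### C.4 Monotone rules reveal the orientation

Let $\psi$ be nondecreasing. Choose a pivotal $i$ that maximizes $\rho=\min\{\Pr(K\le i),\Pr(K>i)\}$; this choice uses $p$. The label of a median count has probability at least $1-2\rho$. Therefore $H\le\mathrm{Ent}(Z)\le2\rho\log(ek/2\rho)$. With (5), this shows that $\rho\ge\varepsilon^C$ and $1/\rho\le CL/H$.

Draw $C/\rho$ fresh bags. Their labels reveal which counts exceed $i$, and with probability at least $0.99$ both sides occur. Take the first bag on each side, with counts $K>i\ge K'$. Both counts are central except with probability at most $\varepsilon$.

Let $h$ be the orientation of the learned classifier that has error at most $\varepsilon$. Given $K$ and $K'$, the difference between its predicted counts has mean $(1-a-b)(K-K')\ge(K-K')/2$. By (2), its variance is at most $C(k\varepsilon+\kappa^{1/4})$. By Chebyshev's inequality, the difference is positive with probability at least $0.99$ whenever
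$$(K-K')^2\ge C'(k\varepsilon+\kappa^{1/4}).$$

This condition always holds if $k\varepsilon\le1/(2C')$. Otherwise, it fails only if the count on the more probable side is within $C\sqrt{k\varepsilon}$ of $i$. By (T3), that has probability at most $C\sqrt{k\varepsilon/(kp(1-p))}=C\sqrt\kappa$.

The learner outputs the orientation that predicts more positives in the bag with the higher label. The total failure probability is below $1/10$.

## D Lower bounds

### D.1 The worst class

By symmetry, assume $H=H_1(\varepsilon)$. Put $\eta=4\varepsilon$ and $n_0=\lfloor(1-p+\eta)/\eta\rfloor$, so that $n_0\ge\varepsilon^{-1/A}/4$.

The domain has $d$ blocks of $n_0$ points, each point having mass $\eta/d$. It also has a point $x_+$ of mass $p-\eta$ and a point $x_-$ carrying the remaining mass. For $J\in\{1,\dots,n_0\}^d$, let $f_J$ be positive exactly on $x_+$ and on point $J_i$ of each block $i$. This class has VC dimension $d$, and every member has prevalence $p$.

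Let $J$ be uniform. The instances are independent of $J$, and the number of copies of $x_+$ in a bag plays the role of $G$ at level $\eta$. By Property 1,
$$\mathrm{MI}(J;\text{data})\le\sum_t\mathrm{Ent}(Z_t\mid G_t)=mH_1(4\varepsilon)\le4mH.$$

Orient the learner's output to be positive on $x_+$. If $\mathrm{err}_\pm\le\varepsilon$, this classifier is wrong on at most $d/4$ block points. It then confines $J$ to a set of size at most $2^dn_0^{d/4}$. Fano's inequality for lists gives
$$4mH\ge0.9\log\frac{n_0^d}{2^dn_0^{d/4}}-\log2\ge cdL.$$
Since $\mathrm{err}_\pm\le\mathrm{err}$, the bound also applies to the ordinary error. This completes the proof of Theorem 1. $\square$

### D.2 Every class

Let $\mathcal F$ shatter $d\ge4$ points. Among them, choose two anchors and $d'=\lfloor d/2\rfloor-1$ pairs. Give the anchors masses $p-8\varepsilon$ and $1-p-8\varepsilon$, with labels $1$ and $0$. Give each paired point mass $8\varepsilon/d'$. In each pair, choose one positive point uniformly at random. Every resulting target has prevalence $p$.

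Take two targets that differ in one pair, and change the labels in a bag from one target to the other, one position at a time. At each step, the other $k-1$ labels are independent Bernoulli$(p)$ variables. So the two bag labels differ with probability at most
$$k\cdot\frac{16\varepsilon}{d'}\cdot\frac Ik=\frac{16I\varepsilon}{d'}.$$
If $m\le d'/(32I\varepsilon)$, the two data sets coincide with probability at least $1/2$. Any learner then misidentifies each pair with probability at least $1/4$.

On the other hand, a classifier with $\mathrm{err}_\pm\le\varepsilon$, oriented using the anchors, misidentifies at most $1/8$ of the pairs. Success with probability $9/10$ would make the expected fraction at most $1/8+1/10<1/4$. Hence $m(\mathcal F)\ge cd/(I\varepsilon)$.

For $k\le\varepsilon^{-1+1/A}$ we have $\log(e/k\varepsilon)\ge L/A$, so this matches the upper bound. This completes the proof of Theorem 2. $\square$
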